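# Rounds versus Bits in Federated Reinforcement Learning with Constraint Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed in federated reinforcement learning (FedRL) when each of $N$ agents observes one constraint of a constrained MDP with $D$ state-action pairs. The error bound known for FedNPG in this setting grows with $N$. We show that no method can remove $N$ from both the number of rounds and the number of bits. For large action spaces, every $R$-round protocol with error at most $c/R^2$ must deliver $\Omega(ND/(R^3\log N))$ bits to the server. This holds even if uploads are summed for free and the agents have exact models and unlimited computation. With polylogarithmically many rounds, sending all $N$ cost tables is therefore nearly optimal. Conversely, $\tilde O(\sqrt{N+|\mathcal S|})$ rounds and $\tilde O(D)$ bits in total suffice when the action space is large enough. The lower bound rests on a new, optimal bound for hidden pointer chasing.

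## 1 Introduction

Federated reinforcement learning lets separate agents train one policy without pooling their experience, and communication is often its main cost. Jin, Zhang and Zhang (2024) introduced a version with *constraint heterogeneity*. The agents share an environment and a reward, agent $i$ alone observes the $i$-th constraint, and the learned policy must satisfy all $N$ constraints. Their motivating example is language-model fine-tuning, where the possible responses far outnumber the agents.

Their algorithm FedNPG builds on the primal-dual method of Ding et al. (2020) and averages local policies every $E$ steps. After $T$ steps, the optimization term in its error bound scales as $EN/\sqrt T$. The guarantee thus asks for at least order $N^2/\epsilon^2$ rounds, each carrying a full policy. The authors attribute the factor $N$ to the presence of $N$ distinct constraints, but give no lower bound. We ask whether every algorithm must pay for $N$.

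Earlier lower bounds do not settle this question. Salgia and Chi (2024) treat federated Q-learning without constraints. For matrix games, $\tilde\Theta(\epsilon^{-2/3})$ matrix-vector products are necessary and sufficient (Kornowski and Shamir, 2024; Karmarkar et al., 2026; Wu and Fang, 2026). That model restricts what an agent may compute, and the count has no polynomial dependence on $N$. Bit complexity is studied for distributed linear programs by Vempala et al. (2020) and Ghadiri et al. (2024). The bit lower bounds that we know of, from linear systems and set disjointness, give order $N^2$ and order $D$ in our setting. They do not give the product $ND$.

We reduce from *hidden pointer chasing* (Assadi et al., 2019), in which each pointer of a long path is the answer to a set-intersection problem. Two obstacles arise. First, the best previous bound for $k$ layers has the size of a single layer (Assadi et al., 2024). Second, the direct encoding by linear constraints doubles the error at each pointer, so it applies only at exponentially small error. We overcome both.

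Our contributions are as follows:

- We prove that $R$ rounds and error $c/R^2$ require $\Omega(ND/(R^3\log N))$ bits. The bound covers randomized protocols and any number of local steps. The hard instances have one state and a constant Slater margin.
- We prove that following $k$ hidden pointers in $k/C$ rounds requires communicating a constant fraction of the *entire* input.
- We give a protocol with $\tilde O(\sqrt{N+|\mathcal S|})$ rounds whose total cost, for large action spaces, is that of polylogarithmically many policies. A polynomial loss in $R$ in the lower bound is therefore unavoidable.

## 2 Constrained Reinforcement Learning

Throughout, $c$ and $C$ are positive absolute constants. The notation $\tilde O$ hides powers of $\log\frac{ND}{(1-\gamma)\epsilon}$.

### 2.1 Constrained Markov decision processes

A constrained MDP (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, a kernel $\mathcal P$, an initial distribution $\rho$ and a discount $\gamma$. It has a reward $r$ and costs $c_1,\dots,c_N$ with values in $[0,1]$, and thresholds $d_i\in[0,1/(1-\gamma)]$. We write $D=|\mathcal S||\mathcal A|$ and $M=N+|\mathcal S|$.

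Let $J_r(\pi)$ and $J_{c_i}(\pi)$ be the discounted values. We assume that the CMDP is feasible, and let $\pi^*$ maximize $J_r$ subject to $J_{c_i}\le d_i$ for all $i$. A policy $\pi$ is *$\epsilon$-accurate* if
$$
J_r(\pi^*)-J_r(\pi)\le\frac{\epsilon}{1-\gamma},\qquad \sum_{i=1}^N[J_{c_i}(\pi)-d_i]_+\le\frac{\epsilon}{1-\gamma}.
$$
Normalized values are linear in the occupancy measure $x$, for example $(1-\gamma)J_r=\langle r,x\rangle$. Occupancy measures form a polytope (Altman, 1999), so mixtures of policies are covered too.

### 2.2 The dual linear program

Let $g_i=c_i-(1-\gamma)d_i$, rounded down to a multiple of $1/\lceil 2N/\epsilon\rceil$. Rounding keeps $\pi^*$ feasible and changes the normalized total violation by at most $\epsilon/2$. For $y=(\lambda,V)\in\mathbb R^M$ and a pair $j=(s,a)$, define the slack
$$
s_j(y)=V(s)-\gamma\sum_{s'}\mathcal P(s'|j)V(s')+\sum_i\lambda_ig_i(j)-r(j)=:\langle a_j,y\rangle-r(j).
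$$
Note that $0<\|a_j\|_\infty\le1$. The *box* is given by $0\le\lambda_i\le\Lambda:=4/\epsilon$ and $|V(s)|\le H:=(2+N\Lambda)/(1-\gamma)$. The objective is $\langle o,y\rangle=(1-\gamma)\langle\rho,V\rangle$.

Let $\mathcal J$ be a set of pairs that includes an action of every state. Let $\mathrm{val}(\mathcal J)$ be the minimum of $\langle o,y\rangle$ over the box, subject to $s_j(y)\ge0$ for $j\in\mathcal J$. For each $\lambda$ in the box, the optimal value function is bounded by $H$. Duality therefore gives
$$
\mathrm{val}(\mathcal J)=\max_x\Big\{\langle r,x\rangle-\Lambda\sum_i[\langle g_i,x\rangle]_+\Big\},\tag{1}
$$
where $x$ ranges over occupancy measures supported on $\mathcal J$. Suppose that $\mathrm{val}(\mathcal J)\ge\mathrm{val}(\mathcal S\times\mathcal A)-\epsilon$. Then a maximizer of (1) loses at most $\epsilon$ in reward and has rounded violation at most $2/\Lambda=\epsilon/2$. Hence it is $\epsilon$-accurate.

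## 3 Federated Reinforcement Learning with constraint heterogeneity

### 3.1 Aggregation protocols

Agent $i$ holds $(c_i,d_i)$. In each round, every agent uploads a vector of integers modulo some $Q$, and the server broadcasts their sum. The vector length and $Q$ may depend on earlier sums and public randomness. An upload may be any randomized function of what the agent knows. The output policy is a function of the sums and the public data.

The *cost* $B$ is the worst-case total bit length of all the sums. A sum is charged once, although $N$ agents contribute to it.

### 3.2 Periodic communication of local policies

Averaging parameters, policies or critics at finite precision is an aggregation protocol. FedNPG and FedPPO with averaging are examples, with $R=T/E$ rounds. Sums are also the operation provided by secure aggregation (Bonawitz et al., 2017).

Individual messages, such as multipliers, are the special case in which each agent writes into its own coordinates. In particular, all the rounded cost tables can be sent in one round at cost $O(ND\log(N/\epsilon))$.

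## 4 Theoretical Analysis

### 4.1 The hard instances

The problem $\mathrm{HPC}(k,n,b)$ has *cells* $(t,u,v,j)\in[k]\times[n]\times[n]\times[b]$, where $t$ is the *layer*. Alice holds a bit $X_e$ and Bob holds a bit $Y_e$ for every cell $e$. A cell is *marked* if both bits are $1$.

The promise is that the marked cells are exactly $(t,u,\sigma_t(u),\phi_t(u))$, for some permutations $\sigma_t$ of $[n]$ and maps $\phi_t:[n]\to[b]$. Set $U_1=1$ and $U_{t+1}=\sigma_t(U_t)$. Both players speak in every round, and the answer $U_{k+1}$ must be determined from the transcript.

We turn an input into a one-state CMDP. Fix words $f_1,\dots,f_n\in[q]^h$, any two of which agree in at most $\eta h$ positions. There is a *safe* action with reward $0$. The other actions are $(t,v,j,l,z)\in[k]\times[n]\times[b]\times[h]\times[q]$ and have reward $1$. The *bundle* of a cell $(t,u,v,j)$ is the set of actions
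$$
\{(t,v,j,l,f_u(l)):l\in[h]\}.
$$
For fixed $(t,u)$ these bundles are disjoint. Let $\mathcal X_{t,u}$ be the union of those whose cell has $X_e=0$. Let $\mathcal Y_{t,u}$ be the union of those whose cell has $Y_e=1$.

For a distribution $x$ on actions, let $\mu$ be $1/k$ times the mass of the non-safe actions. Let $F_1(u)=\mu\mathbf 1\{u=1\}$, and let $F_{t+1}(v)$ be the mass of the actions $(t,v,\cdot,\cdot,\cdot)$. We impose $2kn+1$ constraints:
$$
F_t(u)-x(\mathcal Y_{t,u})\le0,\qquad x(\mathcal X_{t,u})-\eta\,(\mu-F_t(u))\le0,\qquad \sum_vF_{k+1}(v)-\mu\le0.\tag{2}
$$
Each left side is a linear form in the non-safe actions with coefficients in $[-1,1]$. Extend it to a vector $g$ by giving the safe action the coefficient $-1$. The corresponding agent has cost $(1+g)/2$ and threshold $1/(2(1-\gamma))$. The safe action satisfies every constraint with normalized margin $1/2$.

The first two families in (2) push the mass at $U_t$ onto a marked bundle, and hence on to $U_{t+1}$. The bundles have small overlaps, as in the designs of Nisan and Wigderson (1994). This limits the growth of the error to a factor $1+\eta$ per layer.

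### 4.2 Technical assumptions

**Assumption 4.1 (Exact local models).** The data $\mathcal P,\rho,\gamma,r$ are public, agent $i$ knows $(c_i,d_i)$ exactly, and computation is free.

This assumption only strengthens the lower bound, since an agent can simulate any sampling procedure. It is a real restriction for the upper bound.

**Assumption 4.2 (Many actions).** $N\ge CR$ and $D\ge CNR^2\log^2N$.

### 4.3 Main results and discussions

The proofs are in Appendix C.

**Theorem 4.1 (Lower bound).** *Let Assumptions 4.1 and 4.2 hold. Suppose an $R$-round aggregation protocol returns an $\epsilon$-accurate policy with probability at least $2/3$ on every one-state CMDP with $N$ constraints, $D$ actions and normalized Slater margin $1/2$.*

*(a) If $\epsilon\le c/R^2$, then*
$$B\ge \frac{c\,ND}{R^3\log N}.$$

*(b) If $\epsilon\le2^{-CR}$, then $B\ge cND/R$.*

*Both bounds remain true if the total violation is replaced by the largest single violation.*

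**Theorem 4.2 (Hidden pointer chasing).** *There is a constant $C_0$ with the following property. If $k\ge C_0R$, $n\ge C_0$ and $b\ge C_0\log(R+2)$, then every randomized $R$-round protocol that solves $\mathrm{HPC}(k,n,b)$ with probability at least $2/3$ communicates $\Omega(kn^2b)$ bits.*

Each input has $kn^2b$ bits, so this bound is optimal. The one-layer bound of Assadi et al. (2024) allows $k-1$ rounds in a four-player model. We give up a constant factor in rounds and gain a factor $k$ in bits.

**Theorem 4.3 (Upper bound).** *Let Assumption 4.1 hold and let $\epsilon\in(0,1)$. There is an aggregation protocol that, on every feasible CMDP, returns an $\epsilon$-accurate policy with probability at least $0.9$, using*
$$
R=\tilde O\big(\sqrt{N+|\mathcal S|}\big),\qquad B=\tilde O\big(D+N(N+|\mathcal S|)^3\big).
$$

***Remark 1:*** For CMDPs with $|\mathcal S|\le N$, $D\ge N^4$ and $\epsilon=1/N$, with $N$ large, the optimal cost is as follows.

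| Rounds $R$ | Optimal cost $B$ |
|---|---|
| polylogarithmic | $\tilde\Theta(ND)$ |
| at most $N^{1/3}$ | $\tilde\Omega(ND/R^3)$ |
| at least $\sqrt N\,\mathrm{polylog}$ | $\tilde\Theta(D)$ |

The last line uses an $\Omega(D)$ bound that holds for any number of rounds. Two agents with $0/1$ costs and zero thresholds must find an action that is free for both, which is as hard as set disjointness (Razborov, 1992).

***Remark 2:*** Suppose each round carries a tabular policy with $w$ bits per entry, and $D\ge CN^2$. Then $B=O(wRD)$. By Theorem 4.1(a), the worst-case error is $\Omega((E/T)^2)$ as long as
$$
T/E\le c\,\big(N/(w\log N)\big)^{1/4}.
$$
No choice of local optimizer, multiplier rule or batch size avoids this. The conclusion also holds for guarantees in expectation, by Markov's inequality, because the reward gap is nonnegative on our instances.

***Remark 3:*** The proof of Theorem 4.1 splits the agents into only two groups. It therefore also applies to two agents who each hold about $N/2$ constraints and exchange arbitrary messages. Two agents with one constraint each need only one round and $\tilde O(D)$ bits. For communication, the constraints of one agent thus cannot be treated as a single constraint.

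## 5 Conclusion

Constraint heterogeneity has a price that is polynomial in $N$, and it can be paid in rounds or in bits. With few rounds, the server must receive nearly as many bits as all the cost tables contain. With about $\sqrt N$ rounds and a large action space, polylogarithmically many tables suffice.

We have not determined the trade-off between these two ends. For $|\mathcal S|\le N$, the number of rounds needed at cost $\tilde O(D)$ lies between $N^{1/3}$ and $N^{1/2}$, up to logarithmic factors. We also do not know whether the dependence on $|\mathcal S|$ in Theorem 4.3 is necessary.

## A Implementation of the Protocol in Theorem 4.3

The protocol follows a path of ellipsoids in the dual program of Section 2.2. It combines inscribed ellipsoids (Tarasov et al., 1988), constraint sampling (Clarkson, 1995) and dyadic lazy updates (van den Brand et al., 2020). Path following in $\tilde O(\sqrt{\mathrm{rank}})$ steps is due to Lee and Sidford (2014). Our version only needs crude sums, which keeps the bit count small.

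**Ellipsoids.** For an ellipsoid $z=(m,\Sigma)$ with $\Sigma\succ0$, write $s_j=s_j(m)$ and $w_j=(a_j^\top\Sigma a_j)^{1/2}$. Given two ellipsoids $z,z'$, write $\Sigma=W^\top W$ and $\Sigma'=W^\top\Omega^2W$ with $\Omega$ positive diagonal. Set
$$
\Delta_j(z,z')=\big(\langle a_j,m'-m\rangle,\ (\Omega-I)Wa_j\big).
$$
This vector is linear in $a_j$, and its norm bounds both $|s_j'-s_j|$ and $|w_j'-w_j|$.

**The program.** Let $L=\lceil\log_2 2D\rceil$ and $\kappa=1/(2L)$. Draw independent public levels $\ell_j\in\{0,\dots,L\}$ with $\Pr(\ell_j\ge\ell)=2^{-\ell}$. Put $\theta_j=(1+\kappa)^{\ell_j-L}\in[1/2,1]$. Also draw a multiset $\mathcal U$ of $CM^3L$ independent uniform pairs.

For $\mathcal J\supseteq\mathcal U$, the program $\mathsf P(\mathcal J,\varphi)$ minimizes
$$
\Phi_\varphi(z)=\langle\varphi,m\rangle-\tfrac12\ln\det\Sigma-\frac M{|\mathcal U|}\sum_{j\in\mathcal U}\ln\big(s_j^2-w_j^2/16\big)
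$$
over ellipsoids inside the box with $\theta_jw_j\le s_j$ for all $j\in\mathcal J$. The *full* program has $\mathcal J=\mathcal S\times\mathcal A$.

At the box vertex $y_0=(0,H\mathbf 1)$, every $s_j$ is public and at least $1$. So the program is feasible. It has a minimizer because the box is bounded and $\Phi_\varphi\to\infty$ as $\Sigma$ degenerates.

**The path.** Let $\delta=c\kappa/\sqrt M$ and $\alpha=c\kappa/\ln(1/\delta)$. Let $\bar\beta$ be the least power of two that is at least $\max\{12M/\epsilon,\,4H/\delta^2\}$. Let $o'=(\mathbf 1,-\mathbf 1)$, so that $\langle o',y-y_0\rangle=\|y-y_0\|_1$ on the box.

We first take $\varphi=\beta o'$ and decrease $\beta$ from $\bar\beta$ to $1/\bar\beta$. We then switch to $\varphi=\beta o$ and increase $\beta$ back to $\bar\beta$. A *phase* covers an interval $[\beta_*,2\beta_*]$. A *step* moves $\beta$ until one of the following happens:

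- $\beta$ has changed by $\delta\beta_*$;
- the current objective, $\langle o',m\rangle$ or $\langle o,m\rangle$, has changed by $\delta M/\beta_*$;
- the phase ends.

The switch from $o'$ to $o$ counts as a phase with one step.

**Operations.** To *read* a pair $j$, each agent $i$ sends $g_i(j)$ in its own coordinate, and $j$ joins $\mathcal J$. The protocol keeps estimates $\hat s_j,\hat w_j$ for all pairs. To *refresh* a set of pairs, it renews their estimates by applying Lemma B.2 to $s_j/\hat s_j$ and $Wa_j/\hat s_j$.

> **Algorithm 1.**
> **Initialize:** read $\mathcal U$ and one action of each state. Solve $\mathsf P(\mathcal J,\bar\beta o')$ and set $\hat s_j=s_j(y_0)$.
>
> **For each phase:** call the current ellipsoid $z_0$ and refresh all pairs. For $t=1,2,\dots$ until the phase ends:
> 1. Read every $j$ with $\theta_j\hat w_j\ge(1-\kappa/4)\hat s_j$.
> 2. Take one step using $\mathsf P(\mathcal J,\cdot)$, obtaining $z_t$.
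> 3. For each $u\in\{1,2,4,\dots\}$ dividing $t$, use Lemma B.2 to estimate $\|\Delta_j(z_{t-u},z_t)\|/\hat s_j$ for all pairs last refreshed at or before time $t-u$.
> 4. Refresh every pair that received an estimate above $2\alpha$.
>
> **Return** a maximizer of (1).

## B Auxiliary Lemmas

**Lemma B.1 (Cut and paste; Bar-Yossef et al., 2004).** *Let $P_{xy}$, for $x,y\in\{0,1\}^2$, be distributions of the form $P_{xy}(\cdot)=\alpha_x(\cdot)\beta_y(\cdot)$ with nonnegative factors. Let $I_A$ be the mutual information between a uniform $x$ and a sample of $P_{x0}$. Define $I_B$ in the same way from $P_{0y}$. Then any two of the $P_{xy}$ are within total variation distance $8(\sqrt{I_A}+\sqrt{I_B})$.*

*Proof.* The distance $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ satisfies $\mathrm{TV}\le\mathsf h\le\sqrt{\mathrm{KL}}$. Each $P_{x0}$ has divergence at most $4I_A$ from the average of the four. Hence $\mathsf h(P_{x0},P_{00})\le4\sqrt{I_A}$, and likewise $\mathsf h(P_{0y},P_{00})\le4\sqrt{I_B}$. Since $P_{xy}P_{00}=P_{x0}P_{0y}$ pointwise, we have $\mathsf h(P_{xy},P_{00})=\mathsf h(P_{x0},P_{0y})$. The triangle inequality finishes the proof. ∎

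**Lemma B.2 (Norm sketch).** *Consider $O(D)$ vectors $\xi_j$, each a sum of vectors known to individual agents. Suppose $\sum_j\|\xi_j\|^2\le K$ for a known $K\ge1$, and let $\alpha\le1/2$. With probability $1-p$, one round estimates every $\|\xi_j\|$ within $\alpha(1+\|\xi_j\|)$. The cost is $K\alpha^{-4}\,\mathrm{polylog}(NDK/(\alpha p))$ bits.*

*Proof.* We use the count-min scheme (Cormode and Muthukrishnan, 2005). Hash the indices into $\lceil32K/\alpha^2\rceil$ buckets. With probability at least $1/2$, the other vectors in the bucket of $j$ have total squared norm at most $\alpha^2/16$.

Estimate the norm of the concatenated vectors in each bucket within a factor $1\pm\alpha/4$. This takes $O(\alpha^{-2}\log(D/p))$ Gaussian projections per bucket. Repeat with $O(\log(D/p))$ hash functions, and take the smallest estimate for each $j$.

Each projection is a sum over the agents and is a centered Gaussian with variance at most $K$. The agents round their shares to multiples of $\alpha/(4N)$, which changes an estimate by at most $\alpha/4$. With high probability, a modulus of size $\mathrm{poly}(NDK/(\alpha p))$ recovers every sum. ∎

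**Lemma B.3 (Stability).** *Let $z$ solve $\mathsf P(\mathcal J,\varphi)$, let $z'$ be feasible for it, and put $\Psi=\Phi_\varphi(z')-\Phi_\varphi(z)$.*

*(a) $\langle\varphi,m-y\rangle\le3M$ for every $y$ in the box with $s_j(y)\ge0$ on $\mathcal J$.*

*(b) If $\Psi\le1$, then $\|\Delta_j(z,z')\|\le C\sqrt\Psi\,w_j$. This holds with any vector in place of $a_j$.*

*(c) With $\varrho_j=\|\Delta_j(z,z')\|^2/(s_j+s_j')^2$, we have $\frac M{|\mathcal U|}\sum_{j\in\mathcal U}\varrho_j\le C\Psi$.*

*Proof.* (a) For $t\in(0,1)$, the ellipsoid $((1-t)m+ty,(1-t)^2\Sigma)$ is feasible. Its value exceeds $\Phi_\varphi(z)$ by at most $-t\langle\varphi,m-y\rangle-3M\ln(1-t)$. Let $t\to0$.

For (b) and (c) we construct two feasible ellipsoids centered at $(m+m')/2$. Neither can improve on $\frac12(\Phi_\varphi(z)+\Phi_\varphi(z'))$ by more than $\Psi/2$. Note that the box constraints have the same form as the others, with $\theta=1$.

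The first ellipsoid has factor $\frac12(I+\Omega)W$. It is feasible by the triangle inequality. On the cone $\|v\|\le2s$, the function $-\ln(s^2-\|v\|^2/16)$ has Hessian at least $I/(18s^2)$. Therefore
$$
\sum_i\ln\frac{1+\Omega_{ii}}{2\sqrt{\Omega_{ii}}}+\frac{M}{144\,|\mathcal U|}\sum_{j\in\mathcal U}\varrho_j\le\frac\Psi2 .
$$
This proves (c). It also gives $\|\Omega-I\|\le C\sqrt\Psi$ when $\Psi\le1$.

The second ellipsoid has matrix $W^\top\Omega W+uu^\top$, where $u=(m'-m)/2$. By Cauchy–Schwarz, its widths satisfy
$$\tilde w_j^2\le w_jw_j'+(s_j'-s_j)^2/4.$$
Its slacks satisfy $\tilde s_j^2=s_js_j'+(s_j'-s_j)^2/4$. Hence it is feasible. Moreover, for $j\in\mathcal U$,
$$
\tilde s_j^2-\frac{\tilde w_j^2}{16}\ \ge\ s_js_j'-\frac{w_jw_j'}{16}\ \ge\ \sqrt{\Big(s_j^2-\frac{w_j^2}{16}\Big)\Big(s_j'^2-\frac{w_j'^2}{16}\Big)}.
$$
Comparing determinants now gives $\ln(1+u^\top(W^\top\Omega W)^{-1}u)\le\Psi$. Together with the bound on $\Omega$, this proves (b). ∎

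Part (b) shows that the solution is unique. If $z'$ solves the same program with $\varphi'$ in place of $\varphi$, then
$$
0\le\Psi\le\langle\varphi-\varphi',m'-m\rangle.\tag{3}
$$
So the solution is continuous in $\varphi$, and the current objective is monotone in $\beta$. The program is also convex along the segment from $(m,W)$ to $(m',\Omega W)$. Thus adding or removing strictly satisfied constraints outside $\mathcal U$ does not change the solution.

**Lemma B.4 (Sampling).** *With probability at least $0.95$, the following hold for all $z,z'$ that are feasible for the full program.*

*(a) At most $CM^2L^2$ pairs satisfy $(1+\kappa)\theta_jw_j>s_j$.*

*(b) $\frac1D\sum_j\varrho_j\le\frac2{|\mathcal U|}\sum_{j\in\mathcal U}\varrho_j+\frac5M$.*

*Proof.* Consider the sets of pairs on which some quadratic form in $(a_j,r(j))$ is positive. By Sauer's lemma there are at most $(D+1)^{(M+1)^2}$ such sets.

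(a) Fix one such set and a level $\ell<L$. The probability that it contains at least $h$ pairs of level $\ell$ and none of a higher level is at most $2^{-h}$. Take $h=CM^2L$ and apply a union bound. For a feasible $z$, the set $\{j:(1+\kappa)^{\ell+1-L}w_j>s_j\}$ is of this type and contains no pair of level above $\ell$. So it contains fewer than $h$ pairs of level $\ell$. Level $L$ has at most $50$ pairs with probability $0.99$.

(b) By Chernoff and union bounds, every such set of density at least $1/M$ has at least half that density in $\mathcal U$. Since $w_j\le2s_j$ and $w'_j\le 2s'_j$, we have $\varrho_j\le5$. Apply the density bound to the sets $\{j:\varrho_j>t\}$ and integrate over $t\in[0,5]$. ∎

## C Omitted Proofs

### C.1 Hidden pointer chasing

Logarithms in this subsection have base $2$. Choose all $\sigma_t$ and $\phi_t$ independently and uniformly. Give each unmarked cell an independent uniform *owner*, Alice or Bob. The owner's bit is uniform and the other player's bit is $0$. Let $Z_t$ record the marks and owners of layer $t$. Given $Z$, all bits are independent.

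Fix the coins of the protocol so that it succeeds with probability at least $2/3$ under this distribution. Extend it arbitrarily to inputs outside the promise. Let $\Pi_i$ be the transcript of the first $i$ rounds, and suppose that $\Pi_R$ takes at most $2^{B'}$ values. For $1\le t\le k+1$ and $0\le i\le R$, define
$$
p^A_{t,i}(u)=\Pr(U_t=u\mid X,Z_{\ge t},\Pi_i).
$$
Define $p^B_{t,i}$ in the same way with $Y$ in place of $X$.

Given $(X,Z_{\ge t})$, the law of $(Z_{<t},Y)$ does not depend on $X_{\ge t}$. Conditioning on a transcript then restricts $Y$ to a set that depends only on that transcript. Hence $p^A_{t,i}$ is a function of $(X_{<t},Z_{\ge t},\Pi_i)$. We set it to zero on arguments of probability zero. In particular, both posteriors and $U_t$ are determined by $\Pi_i$ and
$$
G_t=(X_{<t},Y_{<t},Z_{\ge t}).
$$

Call layer $t$ *exposed* at round $i$ if $p^A_{t,i}(U_t)$ or $p^B_{t,i}(U_t)$ exceeds $256/n$. We will find a layer whose exposure almost always gives away information about $U_{t+1}$ as well. We will then show that too little has been said about the relevant cells by that time.

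Let $\mathcal E_t$ be the event that, for some round $i$ and some player,
$$
p_{t,i}(U_t)>256/n\qquad\text{and}\qquad p_{t+1,i}(U_{t+1})<128/n.
$$
Let $I_t=I(X_t;\Pi_R\mid G_t)+I(Y_t;\Pi_R\mid G_t)$.

**Lemma C.1.** *Some $t\in[k]$ has $I_t\le3B'/k$ and $\Pr(\mathcal E_t)\le12(R+1)/k$.*

*Proof.* Given $G_t$, the inputs $X_t$ and $Y_t$ are independent, and $Z_{<t}$ is independent of $(X,Y)$. Thus $I_t\le I(X_tY_t;\Pi_R\mid X_{<t},Y_{<t},Z)$. The chain rule gives $\sum_tI_t\le B'$.

Fix a round $i$ and consider Alice. Put $q_t(v)=\Pr(U_{k+1}=v\mid X,Z_{\ge t},\Pi_i)$. The variable $Z_{\ge t}$ determines a bijection that takes $U_t$ to $U_{k+1}$, so $q_t(U_{k+1})=p^A_{t,i}(U_t)$. Also, $q_{t+1}$ is a conditional expectation of $q_t$.

Let $a=128/n$ and $\psi_t=\sum_v\mathbb E[q_t(v)-a]_+\in[0,1]$. Jensen's inequality on the event $\{q_{t+1}(v)\ge a\}$ gives
$$
\begin{aligned}
\psi_t-\psi_{t+1}&\ge\sum_v\mathbb E\big[[q_t(v)-a]_+\mathbf 1\{q_{t+1}(v)<a\}\big]\\
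&\ge\tfrac12\Pr\big(q_t(U_{k+1})>2a,\ q_{t+1}(U_{k+1})<a\big).
\end{aligned}
$$
Summing over layers, rounds and players gives $\sum_t\Pr(\mathcal E_t)\le4(R+1)$. Each of the two claimed inequalities therefore fails for at most a third of the layers. ∎

Fix this $t$ and write $G=G_t$. Let $\tau$ be the first round at which layer $t$ is exposed, with $\tau=R$ if there is none. Given $G$, this is a stopping time of the transcript. Define Alice's list
$$
L_i^A=\{v:p^A_{t+1,i'}(v)\ge128/n\text{ for some }i'\le i\}.
$$
Define $L^B_i$ in the same way, and let $L_i=L_i^A\cup L_i^B$. Each player's lists are determined by that player's input, $Z_{>t}$ and the transcript. Let $\widetilde\Pi_i$ consist of $\Pi_i$ and both players' lists up to round $i$.

**Lemma C.2.** *Layer $t$ is exposed at some round with probability at least $1/2$. Moreover, $\mathbb E|L_R|\le n/64$.*

*Proof.* The output and $Z_{\ge t}$ determine a guess for $U_t$ that is correct with probability at least $2/3$. The probability that this guess is correct and has $p^A_{t,R}$-mass at most $256/n$ is at most $256/n\le1/6$. This proves the first claim.

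For each $v$, the sequence $p^A_{t+1,i}(v)$ is a nonnegative martingale in $i$, and the means of these martingales sum to $1$. Doob's maximal inequality gives $\mathbb E|L^A_R|\le n/128$. The same holds for Bob. ∎

Let $\mathcal C(u)$ be the set of cells of the form $(t,u,\cdot,\cdot)$ or $(t,\cdot,\sigma_t(u),\cdot)$. Each cell lies in at most two of these sets. Order the cells of layer $t$, and for each value $g$ of $G$ put
$$
\iota_e(g)=I(X_e;\widetilde\Pi_\tau\mid X_{<e},G=g)+I(Y_e;\widetilde\Pi_\tau\mid Y_{<e},G=g).
$$

**Lemma C.3.** $\displaystyle\mathbb E\sum_{e\in\mathcal C(U_t)}\iota_e(G)\le\frac{512}nI_t+4n\log(R+2)$.

*Proof.* Given $\Pi_\tau$, the lists are specified by the round at which each node enters each list. They have entropy at most $2n\log(R+2)$. By the chain rule, they add at most this much to the sum of the $X$ terms, and at most this much to the sum of the $Y$ terms. It remains to treat $\Pi_\tau$.

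Given $(G,\Pi_{i-1})$, the inputs $X$ and $Y$ are independent. So in round $i$ only Alice's message carries information about $X$. Let $\nu_{e,i}$ be the mutual information between $X_e$ and this message, conditional on $X_{<e}$, at the realized value of $(G,\Pi_{i-1})$. The chain rule gives
$$
I(X_e;\Pi_\tau\mid X_{<e},G=g)=\sum_{i=1}^R\mathbb E\big[\mathbf 1\{\tau\ge i\}\,\nu_{e,i}\mid G=g\big].
$$

The conditional law of $X$ depends only on $(X_{<t},Z_{\ge t},\Pi_{i-1})$. Hence $\nu_{e,i}$ and the sets $\mathcal C(u)$ are determined by the variables on which $p^A_{t,i-1}$ conditions. On the event $\{\tau\ge i\}$ we have $p^A_{t,i-1}(U_t)\le256/n$. Therefore
$$
\mathbb E\Big[\mathbf 1\{\tau\ge i\}\sum_{e\in\mathcal C(U_t)}\nu_{e,i}\Big]\le\frac{256}n\,\mathbb E\sum_u\sum_{e\in\mathcal C(u)}\nu_{e,i}\le\frac{512}n\,\mathbb E\sum_e\nu_{e,i}.
$$
Finally, $\mathbb E\sum_{i,e}\nu_{e,i}=I(X_t;\Pi_R\mid G)$. The argument for $Y$ is symmetric. ∎

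We next hide the true pointer among two candidates. Let $u=U_t$ and $v=U_{t+1}$. Using fresh randomness, draw $u'\ne u$ and $j_1,j_2\in[b]$ uniformly, and let $v'=\sigma_t(u')$. This defines four *special* cells, which form a marked pair and an unmarked pair:
$$
\{(t,u,v,\phi_t(u)),\ (t,u',v',\phi_t(u'))\},\qquad\{(t,u,v',j_1),\ (t,u',v,j_2)\}.
$$

Let $\omega$ record the set of special cells and all of $G$ outside them. Let the *configuration* $\chi$ record which pair is marked and who owns each cell of the other pair. Exchanging the two pairs preserves the uniform law of $(\sigma_t,\phi_t,u',j_1,j_2)$. So, given $\omega$, the configuration is uniform on its $8$ values.

For fixed $\omega$, each configuration determines a value of $G$, and hence a stopping rule $\tau$. Let $\tau_0$ be the minimum of these eight rules, and put $\Theta=\widetilde\Pi_{\tau_0}$.

**Lemma C.4.** *The law of $(\omega,\chi,\Theta)$ is within total variation distance $\zeta$ of a law under which $\chi$ is uniform given $(\omega,\Theta)$, where*
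$$
\zeta=23\sqrt{\delta_0},\qquad\delta_0=\frac{3072\,B'}{kn^2b}+\frac{8\log(R+2)}b .
$$

*Proof.* Let $e_1,e_2$ be the unmarked special cells. Given $G$, they are uniform on two disjoint subsets of $\mathcal C(U_t)$, each of size $(n-1)b$. Lemmas C.1 and C.3 give $\mathbb E[\iota_{e_1}+\iota_{e_2}]\le\delta_0$. The bits are independent given $G$, and $\Theta$ is a function of $\omega$ and $\widetilde\Pi_\tau$. Hence
$$
I(X_{e_1}X_{e_2};\Theta\mid\omega,\chi)+I(Y_{e_1}Y_{e_2};\Theta\mid\omega,\chi)\le\delta_0.\tag{4}
$$

Fix $\omega$ and the marked pair. Let $P_{xy}$ be the law of $\Theta$ when Alice has bits $x$ and Bob has bits $y$ on the other pair. The players' remaining bits are independent. Each player's messages and lists depend only on that player's input and the transcript, and $\tau_0$ depends only on the transcript. So $P_{xy}$ has the product form of Lemma B.1.

Each player owns both unmarked cells with probability $1/4$. Thus (4) gives $\mathbb E[I_A+I_B]\le4\delta_0$.

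Let $P^*_\omega$ be the law of $\Theta$ when both players have ones on all four special cells. It is one of the $P_{xy}$ whichever pair is marked, and it does not depend on $\chi$. The law of $\Theta$ given $(\omega,\chi)$ is a mixture of the $P_{xy}$. By Lemma B.1, its expected distance from $P^*_\omega$ is at most $8\sqrt{8\delta_0}\le\zeta$. ∎

*Proof of Theorem 4.2.* If layer $t$ is ever exposed, then at round $\tau_0$ it is exposed for at least one of the eight configurations. By Lemma C.2, this has probability at least $1/2$. By Lemma C.4, it is exposed at round $\tau_0$ for the true configuration with probability at least
$$(1/2-\zeta)/8-\zeta\ge1/16-2\zeta.$$
Outside $\mathcal E_t$, this event implies $v\in L_{\tau_0}$.

Under the comparison law of Lemma C.4, the events $v\in L_{\tau_0}$ and $v'\in L_{\tau_0}$ are equally likely. Under the true law, $v'$ is uniform on $[n]\setminus\{v\}$ given the inputs and $Z$. Lemma C.2 therefore gives $\Pr(v'\in L_R)\le1/32$. Altogether,
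$$
\frac1{16}-2\zeta-\frac{12(R+1)}k\ \le\ \Pr(v\in L_{\tau_0})\ \le\ \frac1{32}+2\zeta .
$$
For large $C_0$ this forces $\zeta\ge1/256$. Since $b\ge C_0\log(R+2)$, it follows that $B'=\Omega(kn^2b)$. ∎

### C.2 The lower bound

**Lemma C.5.** *The CMDP of Section 4.1 has optimal normalized reward $1$. If $\epsilon\le1/(32k^2(1+\eta)^k)$, then for every $\epsilon$-accurate $x$, the node $U_{k+1}$ is the unique maximizer of $F_{k+1}$.*

*Proof.* For each $t$, spread mass $1/k$ uniformly over the bundle of the marked cell $(t,U_t,U_{t+1},\phi_t(U_t))$. Then $\mu=1/k$ and $F_t(u)=\mu\mathbf 1\{u=U_t\}$.

For $u=U_t$ we have $x(\mathcal Y_{t,u})=\mu$ and $x(\mathcal X_{t,u})=0$. For $u\ne U_t$, only the positions where $f_u$ and $f_{U_t}$ agree contribute to $x(\mathcal X_{t,u})$. So $x(\mathcal X_{t,u})\le\eta\mu$. Thus (2) holds and the reward is $1$.

Now let $x$ be $\epsilon$-accurate. Its safe mass is at most $\epsilon$. Hence $\mu\ge1/(2k)$, and every left side in (2) is at most $3\epsilon$. This uses only the largest single violation.

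Put $e_t=\mu-F_t(U_t)$, so that $e_1=0$. The set $\mathcal Y_{t,U_t}\setminus\mathcal X_{t,U_t}$ is the marked bundle, and all its actions count towards $F_{t+1}(U_{t+1})$. Therefore
$$
F_{t+1}(U_{t+1})\ge x(\mathcal Y_{t,U_t})-x(\mathcal X_{t,U_t})\ge F_t(U_t)-\eta e_t-6\epsilon .
$$
This says that $e_{t+1}\le(1+\eta)e_t+6\epsilon$. Consequently
$$2e_{k+1}+3\epsilon\le15k(1+\eta)^k\epsilon<\mu.$$
By the last constraint in (2), we conclude that $F_{k+1}(U_{k+1})>(\mu+3\epsilon)/2\ge\frac12\sum_vF_{k+1}(v)$. ∎

*Proof of Theorem 4.1.* Take
$$k=\lceil C_0R\rceil,\qquad n=\Big\lfloor\frac{N-1}{2k}\Big\rfloor,\qquad b=\Big\lfloor\frac{D-1}{knhq}\Big\rfloor.$$
Pad the instance with copies of the safe action, and with agents whose form in (2) is zero.

The first family in (2) depends only on $Y$, and all other constraints depend at most on $X$. Alice and Bob each simulate the corresponding agents and exchange their two partial sums in every round. For fixed coins there are at most $2^{2B}$ transcripts. By Lemma C.5, this solves $\mathrm{HPC}(k,n,b)$. Whenever $n\ge C_0$ and $b\ge C_0\log(R+2)$, Theorem 4.2 therefore gives
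$$
B\ge c\,kn^2b\ge\frac{c'ND}{Rhq}.
$$

For (a), take $\eta=1/k$, $q=6k$ and $h=k\lceil2\log_2n\rceil$. Two random words agree in at least $h/k$ positions with probability at most $(e/6)^{h/k}\le n^{-2}$. So suitable words exist. Here $hq=O(R^2\log N)$ and $(1+\eta)^k\le e$, so Lemma C.5 applies when $\epsilon\le c/R^2$.

For (b), take $\eta=h=q=1$. Lemma C.5 then applies when $\epsilon\le2^{-CR}$.

In both cases, Assumption 4.2 gives the required bounds on $n$ and $b$. ∎

### C.3 The upper bound

*Proof of Theorem 4.3.* Assume that Lemma B.4 holds and that all sketches succeed. The sketches use fresh randomness, so a union bound makes the total failure probability at most $0.1$. The protocol aborts if it exceeds the cost derived below.

We prove by induction that before each step:

1. the current ellipsoid solves the full program;
2. $\hat s_j$ and $\hat w_j$ have error at most $\kappa s_j/100$ for all $j$.

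*Initialization.* Lemma B.3(a) gives $\|m-y_0\|_1\le3M/\bar\beta\le1/4$. Containment in the box gives $\sqrt{\Sigma_{ii}}\le|m_i-y_{0,i}|$, so $w_j\le1/4$. Also $|s_j-s_j(y_0)|\le1/4$. Hence all pair constraints hold strictly, and $\hat s_j$ is within a factor $2$ of $s_j$. Whenever this last property holds, a refresh leaves errors of at most $10\alpha s_j$.

*One step.* After line 1, every unread pair has $\theta_jw_j\le(1-\kappa/5)s_j$. So the current ellipsoid also solves $\mathsf P(\mathcal J,\varphi)$.

By (3), we have $\Psi\le M\delta^2$ throughout the step. At the switch from $o'$ to $o$, this follows from $\Psi\le4HM/\bar\beta$. By Lemma B.3(b), each $s_j$ and $w_j$ moves by at most $\kappa s_j/100$. The unread constraints stay strict, so $z_t$ solves the full program.

*Estimates.* A pair that is tested in line 3 and not refreshed satisfies $\|\Delta_j\|\le6\alpha\hat s_j$ on the tested interval. The time since its last refresh is a union of $O(\log(1/\delta))$ tested dyadic intervals. Its estimates thus have error $O(\alpha\log(1/\delta))s_j\le\kappa s_j/100$. This completes the induction.

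*Rounds.* Within a phase the objective is monotone, and it varies by at most $3M/\beta_*$ by Lemma B.3(a). A phase therefore has at most $4/\delta+1$ steps. There are $O(\log\bar\beta)$ phases, and each step takes three rounds. Hence $R=\tilde O(\sqrt M)$.

*Cost of reading.* Every pair read in line 1 satisfies $(1+\kappa)\theta_jw_j>s_j$. By Lemma B.4(a), each step reads $\tilde O(M^2)$ pairs. Including the initialization, reading costs $\tilde O(NM^3)$ bits.

*Cost of sketching.* For two iterates that are $u$ steps apart in one phase, (3) gives $\Psi\le Mu^2\delta^2$. For a tested pair, $\hat s_j$ is within a factor $2$ of $s_j$ at both ends of the interval. Lemmas B.3(c) and B.4(b) give
$$
\sum_{j\text{ tested}}\frac{\|\Delta_j\|^2}{\hat s_j^2}\le K_u:=1+CD\Big(u^2\delta^2+\frac1M\Big).
$$
A pair with an estimate above $2\alpha$ has $\|\Delta_j\|\ge\alpha\hat s_j/2$. So at most $4K_u/\alpha^2$ pairs are refreshed because of this test. By Lemma B.2, the test and these refreshes cost $\tilde O(K_u)$ bits.

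Each phase has $O(1/(u\delta))$ tests of length $u$, and $u\delta=O(1)$. Summing over lengths and phases, and adding the full refreshes, gives $\tilde O(D+\sqrt M)$ bits.

*Accuracy.* The final center $m$ satisfies all the dual constraints. Lemma B.3(a) with $\varphi=\bar\beta o$ gives
$$
\mathrm{val}(\mathcal J)\ge\langle o,m\rangle-3M/\bar\beta\ge\mathrm{val}(\mathcal S\times\mathcal A)-\epsilon .
$$
By Section 2.2, the output is $\epsilon$-accurate. ∎
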